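# Optimal Behavior Learning Bounds for Game-Theoretic Machine Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Game-theoretic machine learning (GTML) fits a Markov model to the behaviors of agents and then optimizes a mechanism against the fitted model. Its generalization bound multiplies the behavior learning error by a stability constant, which mixing arguments control only by an exponential in the number of agents $n$. We determine the true order of this constant for anonymous mechanisms and identical agents whose transition probabilities are bounded below. Let $d$ be the affine dimension of an agent's response distributions; typically $d=m-1$ when there are $m$ behaviors. First, we prove that the constant is $O(n^{(d+1)/2})$, even for discontinuous and slowly mixing mechanisms. Second, we construct mechanisms that attain this order around almost every behavior model, and also within the three-parameter Gaussian model used in GTML. Third, we deduce that $\Theta(n^d/\epsilon^2)$ periods of behavior data are necessary and sufficient for error $\epsilon$, with no logarithmic gap. The lower bound extends to choosing between two reserve prices in sponsored search. Without anonymity it becomes exponential in $n$.

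## 1 Introduction

When a search engine changes its auction, advertisers receive different feedback and revise their bids. The value of an auction therefore depends on bids that are absent from the logs. GTML (He et al. 2013) handles this by learning how agents respond to feedback, and then evaluating each candidate mechanism in the steady state of the learned dynamics.

Li et al. (2014) split the generalization error of GTML into two parts. The behavior part has the form $2KC(M^*)\|M^*-\hat M\|_\infty$, where $M^*$ and $\hat M$ are the true and learned models and $K$ bounds the loss. They show that this part is small except with probability exponentially small in the length $T_1$ of the behavior log. They conclude that less behavior data than user data is needed.

The size of the market is hidden in their constants, and it can matter greatly. Suppose that an odd number $n$ of agents are told which of two behaviors is in the majority, and each adopts it with probability $3/4$. The majority then changes with probability at most $e^{-n/8}$ per period, so any constant derived from mixing is exponential in $n$. We ask how far the behavior part can be improved. The relevant published tools are of three types.

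- **Mixing bounds.** Mitrophanov (2005), on whom Li et al. rely, controls a stationary distribution through the rate of convergence to it. Optimal average-reward sample complexities are linear in the mixing time or the bias span (Wang, Blanchet, and Glynn 2024; Zurek and Chen 2024). Both can be exponential here.
- **Relative perturbation bounds.** If the entries of an irreducible chain with $L$ states change by factors of at most $\kappa$, its stationary probabilities change by factors of at most $\kappa^L$ (O'Cinneide 1993; see also Thiede, Van Koten, and Weare 2015). On the $O(n^{m-1})$ histograms of behaviors, this gives a constant $O(n^m)$, and hence $T_1=O(n^{2m-1}/\epsilon^2)$.
- **Mean-field bounds.** These assume that the dynamics are Lipschitz in the population state (Huang, He, and Krause 2024; Yardim, Goldman, and He 2024). Threshold feedback, as in the majority example, violates this assumption.

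We show that the correct worst-case orders are $n^{m/2}$ for the constant and $n^{m-1}/\epsilon^2$ for the data. More precisely, the exponent is set by the *response dimension* $d$ of a single agent.

For the lower bound, a mechanism uses the histogram of behaviors to store a counter with about $n^{d/2}$ values. A bias $\theta$ in the agents' responses gives the counter a drift of order $\theta\sqrt n$. Thus a bias of order $n^{-(d+1)/2}$ decides at which end the counter settles.

The upper bound must exclude every better construction, including those that exploit exponentially rare events. We show that each level of the solution to the Poisson equation has a bounded budget of crossings. We then count how many levels are needed at each scale of fluctuation.

Several ingredients have precedents. Saturating counters come from finite-memory hypothesis testing (Hellman and Cover 1970). The number $n^{d/2}$ agrees with the capacity of the noisy permutation channel (Makur 2020; Tang and Polyanskiy 2023), which concerns a single transmission. Interleaving digits with growing guard gaps is an idea from analog coding (Taherzadeh and Khandani 2012). Our crossing inequality is a discrete form of Tanaka's formula.

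## 2 GTML Framework

In this section, we state the model with the number of agents made explicit. Table 1 collects the notation.

### 2.1 Mechanisms with Many Agents

There are $n$ agents. Each has a behavior in $[m]=\{1,\dots,m\}$ and receives signals from a finite set $H$. In each period an i.i.d. user $u$ arrives; we include the platform's random numbers in $u$. Given $u$ and the behavior profile, a mechanism $a$ sends one signal to each agent and incurs a loss in $[-1,0]$.

The *histogram* of a period counts the agents with each behavior. Its *table* counts the agents with each behavior–signal pair.

**Definition 2.1.** A mechanism is *anonymous* if its expected loss and the distribution of the table depend on the profile only through the histogram.

### 2.2 Markov Agent Behavior Model

As in Tian et al. (2014), agents move independently given their signals. We take them to be identical: an agent with behavior $b$ and signal $h$ moves to $b'$ with probability $M_h(b,b')$. We call the vectors $M_h(b,\cdot)$ the *rows* of $M$. The model is *$p$-positive* if all its entries are at least $p>0$. The norm $\|M-M'\|$ is the largest difference between corresponding single-agent entries.

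**Definition 2.2.** Let $\mathcal D(M)$ be the span of all differences $M_h(b,\cdot)-M_{h'}(b',\cdot)$. Its dimension is the *response dimension* of $M$. The model is *steerable* if $\mathcal D(M)$ is nonzero and is spanned by the differences with $b=b'$.

The following models are steerable.

- Almost every model with $|H|\ge2$. Here $d=m-1$.
- Every *signal-driven* model $M_h(b,\cdot)=W(h,\cdot)$ with $\operatorname{rank}W\ge2$. Here $d=\operatorname{rank}W-1$.
- The parametric GTML model $M_h(b,b')\propto\exp(-(b'-\omega_1b-\omega_2h-\omega_3)^2)$, with $\omega_2\ne0$ and at least $m$ numerical signals. For fixed $b$ its rows form a rescaled Vandermonde matrix, so $d=m-1$.

### 2.3 Bi-Level Empirical Risk Minimization

The risk $\mathcal R(a,M)$ is the expected loss under the stationary distribution, which is unique for positive $M$.

The first level of GTML estimates $M^*$ from $T_1$ periods. Given a closed class $\mathcal M\ni M^*$, we let $\hat M$ be a member of $\mathcal M$ nearest to the empirical transition frequencies. The second level returns a minimizer $\hat a$ of a simulated risk $\mathcal R_{T_2}(a,\hat M)$ over a class $\mathcal A$, using $T_2$ users. The mechanism learning error is
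$$\mathcal E_2=\sup_{a\in\mathcal A}|\mathcal R_{T_2}(a,\hat M)-\mathcal R(a,\hat M)|.$$
If the user distribution is known, exact evaluation gives $\mathcal E_2=0$.

## 3 Optimal Bounds for GTML

We first bound the effect of a behavior error on the risk, from above and from below. We then derive the amount of data required and apply the results to sponsored search. All proofs are in the supplemental materials.

### 3.1 Upper Bound for Behavior Learning

**Theorem 3.1.** *Let $1\le d\le m-1$, and let $\mathcal M$ be a convex class of $p$-positive models of response dimension at most $d$. For every anonymous mechanism $a$ and all $M,M'\in\mathcal M$,*
$$|\mathcal R(a,M)-\mathcal R(a,M')|\le C\,n^{(d+1)/2}\,\|M-M'\|,$$
*where $C$ depends only on $m$ and $p$.*

Two natural classes are all $p$-positive models, with $d=m-1$, and the signal-driven ones, with $d=\min\{m,|H|\}-1$.

*Remark 1.* The same bound holds for the normalized discounted risk, uniformly over the discount factor and the initial profile.

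### 3.2 Lower Bound for Behavior Learning

Call a smooth curve $\theta\mapsto M^\theta$ of positive models a *drifting family* if some $\psi\in\mathbb R^m$ satisfies
$$\frac{\partial}{\partial\theta}\langle\psi,M^\theta_h(b,\cdot)\rangle\Big|_{\theta=0}>0\qquad\text{for all }b,h.$$

**Theorem 3.2.** *Let $(M^\theta)$ be a drifting family in which $M^0$ is steerable with response dimension $d$. For all large $n$, there are an anonymous mechanism $a$ and a number $0<\theta_n\le Cn^{-(d+1)/2}$ such that*
$$|\mathcal R(a,M^{\theta_n})-\mathcal R(a,M^{-\theta_n})|\ge c.$$
*The constants $c,C>0$ depend only on the family.*

*Remark 2.* Adding $\theta w$ to every row, for a nonzero $w\in\mathcal D(M)$, gives a drifting segment of constant response dimension. Hence Theorem 3.1 is tight around every positive steerable model. Varying the intercept $\omega_3$ of the parametric model also gives a drifting family, with $\psi(b)=b$. Parametric learning therefore does not improve the exponent.

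Anonymity cannot be dropped from Theorem 3.1.

**Theorem 3.3.** *Let behaviors and signals be $\pm1$, and under $M^\theta$ let an agent with signal $h$ choose a behavior with mean $h/2+\theta$. For all large $n$, there are a mechanism $a$ and a number $0<\theta_n\le Ce^{-n/200}$ with $|\mathcal R(a,M^{\theta_n})-\mathcal R(a,M^{-\theta_n})|\ge1/2$.*

### 3.3 The Total Error Bound

A log has *coverage* $\nu$ if it contains at least $\nu nT_1$ transitions from every pair $(b,h)$.

**Theorem 3.4.** *(a) Let $\mathcal M\ni M^*$ be closed and as in Theorem 3.1, and let $\mathcal A$ be any class of anonymous mechanisms. The probability that the log has coverage $\nu$ and*
$$\mathcal R(\hat a,M^*)-\inf_{a\in\mathcal A}\mathcal R(a,M^*)>\epsilon+2\mathcal E_2$$
*is at most $2m^2|H|\exp(-c\,\nu T_1\epsilon^2/n^d)$, where $c=c(m,p)>0$.*

*(b) Fix a family as in Theorem 3.2. There are $c,\epsilon_0>0$ such that, for all large $n$ and all $\epsilon\le\epsilon_0$, some class of two anonymous mechanisms has the following property. Every learner that has generalization error at most $\epsilon$ with probability at least $1-\eta$, throughout the family, needs*
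$$T_1\ge c\,\frac{n^d}{\epsilon^2}\ln\frac1{4\eta}.$$
*This holds even if the learner knows the family and the user distribution, and chooses all logged signals adaptively from a fixed initial profile. For the family of Theorem 3.3 and unrestricted mechanisms, it holds with $e^{n/100}/n$ in place of $n^d$.*

Logging with independent uniform signals gives coverage $p/(4|H|)$, except with probability $m|H|e^{-pnT_1/(16|H|)}$, once $T_1\ge2$. Fix $m\ge2$, $|H|\ge2$ and $p<1/m$, and let $\eta\le1/8$. With the user distribution known, the optimal log length for both natural classes is therefore
$$T_1=\Theta\big(n^d\epsilon^{-2}\ln(1/\eta)\big),$$
and the bi-level method attains it.

*Remark 3.* Each period supplies $n$ observations, and in part (b) only one real parameter is unknown. The required number of periods still grows as $n^d$. Behavior data can thus be the bottleneck in a problem that needs no user data.

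### 3.4 Application to Sponsored Search Auctions

Consider the two-slot generalized second-price (GSP) auction with bids in $[m]$. Each query matches three advertisers chosen uniformly at random. Bids at or above the reserve are eligible, and ties are broken at random. Each displayed ad is clicked and pays the larger of the reserve and the next bid. The loss is minus the revenue divided by $2m$. With symmetric feedback this mechanism is anonymous, so its stability constant is $O(n^{m/2})$.

**Corollary 3.5.** *Suppose the search engine publishes the reserve and the bid histogram. For every $m\ge2$ there is $p>0$ such that the worst-case stability constant over $p$-positive models is $\Theta(n^{m/2})$. Choosing between the reserves $1$ and $2$ to within a small error $\epsilon$ can require $\Omega(n^{m-1}/\epsilon^2)$ periods, even with one unknown parameter.*

The advertisers in this instance follow a specially constructed rule. The corollary limits what the Markov assumption can guarantee; it makes no claim about typical advertisers.

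## 4 Conclusion and Future Work

We have determined how the behavior part of the GTML error scales with the number of agents. Under anonymous mechanisms, errors in a steerable model are amplified by a worst-case factor of order $n^{(d+1)/2}$, and no learner avoids the resulting cost of $n^d/\epsilon^2$ periods. Three questions remain open: the exponent for models that are not steerable, the best dependence on $m$ and $p$, and the exponent for GSP when advertisers see only their own outcomes.

| Notation | Meaning |
|---|---|
| $n,\ m,\ H$ | number of agents, number of behaviors, signal set |
| $M_h(b,\cdot),\ p$ | a row of the model, lower bound on its entries |
| $\mathcal D(M),\ d$ | span of the row differences, its dimension |
| $\mathcal R(a,M)$ | stationary risk |
| $T_1,\ \nu$ | length and coverage of the behavior log |
| $\mathcal E_2$ | mechanism learning error |

Table 1: Notations

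# Supplemental Materials

Throughout, $|\cdot|$ is the maximum norm on vectors. The positive constants $c,C$ may change from line to line.

## A Proof of Theorem 3.1

In this section constants depend only on $m$ and $p$. Fix $M\in\mathcal M$ and a direction $\Delta$ with zero row sums and $\|\Delta\|=1$. A dot denotes the derivative in this direction. We prove $|\dot{\mathcal R}|\le Cn^{(d+1)/2}$. The theorem follows by integrating along the segment from $M$ to $M'$.

Put $D=m-1$. Represent a histogram by the counts of behaviors $2,\dots,m$ divided by $\sqrt n$, and let $\mathcal Y\subset[0,\sqrt n]^D$ be the set of these vectors. Given a table $x$, let $P_x$ be the law of the next histogram $Y$, with expectation $E_x$ and *center* $z_x=E_xY$.

Each center is a rescaled average of rows of $M$. Hence the centers lie in an affine subspace of dimension $d$, and they meet at most $C(1+\sqrt n/l)^d$ cubes of a grid of side $l$.

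### A.1 One-Step Estimates

**Lemma A.1.** *We have $P_x(|Y-z_x|\ge s)\le2De^{-2s^2}$. Moreover, for $y\in\mathcal Y$ and $r=|y-z_x|$,*
$$c\,n^{-D/2}e^{-Cr^2}\le P_x(y)\le Cn^{-D/2},\qquad|\dot P_x(y)|\le C\sqrt n\,(1+r)P_x(y).$$

*Proof.* Write $S=\sqrt nY=\sum_i\xi_i$. The $\xi_i$ are independent and take each value in $\{0,e_1,\dots,e_D\}$ with probability at least $p$. The tail bound is Hoeffding's inequality.

Let $U_i$ be the ratio $\Delta/M$ at the transition made by agent $i$, and let $U=\sum_iU_i$. Then $|U_i|\le1/p$, $E_xU_i=0$, and $\dot P_x(y)/P_x(y)=E_x[U\mid Y=y]$.

Fix a small constant $\delta>0$. If $n$ is bounded or $r\ge\delta\sqrt n$, the claims follow from $P_x(y)\ge p^n$, the tail bound, and $|U|\le n/p$. So assume that $n$ is large and $r<\delta\sqrt n$.

Let $\Lambda(\beta)=\ln E_xe^{\langle\beta,S-E_xS\rangle}$. For $\|\beta\|_2\le1$, exponential tilting by $\beta$ leaves the $\xi_i$ independent, with all probabilities at least $pe^{-2}$. Thus $cnI\preceq\nabla^2\Lambda\preceq nI$ on this ball. If $\delta$ is small, the concave function $\sqrt n\langle\beta,y-z_x\rangle-\Lambda(\beta)$ therefore has a maximizer with $\|\beta\|_2\le Cr/\sqrt n<1$, and maximum value $I_0\in[0,Cr^2]$. The corresponding tilted law $Q$ satisfies
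$$E_QY=y,\qquad P_x(y)=e^{-I_0}Q(Y=y).$$

Under $Q$, the characteristic function of each $\xi_i$ has modulus at most $e^{-c\|t\|_2^2}$ on $[-\pi,\pi]^D$. For $\|t\|_2\le n^{-2/5}$, the characteristic function of $S-E_QS$ is
$$\exp\big(-t^\top\nabla^2\Lambda(\beta)\,t/2\big)\big(1+O(n^{-1/5})\big).$$
Fourier inversion gives $cn^{-D/2}\le Q(Y=y)\le Cn^{-D/2}$. This proves the bounds on $P_x(y)$.

The tilt is a function of $Y$, so $E_x[U\mid Y=y]=E_Q[U\mid Y=y]$. Also $|E_QU|\le Cn\|\beta\|_2\le C\sqrt n\,r$. Finally, $|E_Q[(U_i-E_QU_i)e^{\mathrm i\langle t,\xi_i\rangle}]|\le C\|t\|_2$, so inversion gives
$$\big|E_Q[(U-E_QU)\mathbf 1_{Y=y}]\big|\le Cn\int\|t\|_2\,e^{-c(n-1)\|t\|_2^2}\,dt\le Cn^{(1-D)/2}.$$
Dividing by $Q(Y=y)$ completes the proof. ∎

### A.2 A Budget for Each Level

Let $P$ be the kernel of the histogram chain and $\pi$ its stationary law. Let $\mu$ be the stationary law of the table, and $f(y)$ the expected loss. Take $V$ solving the Poisson equation $V-PV=f-\pi f$.

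Any other kernel $P'$ with stationary law $\pi'$ satisfies $\pi'f-\pi f=\pi'(P'-P)V$ (cf. Schweitzer 1968). Since $\sum_y\dot P_x(y)=0$, for arbitrary numbers $v_x$ we get
$$\dot{\mathcal R}=\sum_x\mu(x)\sum_y\dot P_x(y)\,(V(y)-v_x).\tag{1}$$
We may assume that $V$ is not constant. For a real *level* $t$, define
$$\lambda_x(t)=\min\{E_x(V-t)_+,\ E_x(t-V)_+\}.$$

**Lemma A.2.** *For every $t$, $\sum_x\mu(x)\lambda_x(t)\le1/2$.*

*Proof.* We have $2\lambda_x(t)=E_x|V-t|-|E_xV-t|$. By stationarity, the first term has $\mu$-average $\pi|V-t|$. By Jensen's inequality, the second has average at least $\pi|PV-t|$. The difference is at most $\pi|V-PV|\le1$. ∎

For every set $A$, real $v$ and $\tau\ge0$, the definition gives
$$\lambda_x(v+\tau)\ge\min\big\{E_x[(V-v)_+\mathbf 1_A]-\tau P_x(A),\ \ \tau P_x(V\le v)\big\}.\tag{2}$$
The mirror inequality holds for $\lambda_x(v-\tau)$.

### A.3 Counting Levels

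**Step 1: decomposition into scales.** By Lemma A.1, a ball of constant radius around $z_{x'}$ has $P_{x'}$-probability at least $3/4$. On that ball,
$$P_x\ge e^{-C(1+|z_x-z_{x'}|^2)}P_{x'}.$$

In each unit grid cube containing a center, choose one table $x'$ centered there. For every $x$ centered in that cube, let $v_x$ be a fixed median of $V$ under $P_{x'}$. The comparison above gives a constant $\alpha>0$ with
$$P_x(V\le v_x)\ge\alpha,\qquad P_x(V\ge v_x)\ge\alpha.$$
Put $\sigma_x=E_x|V-v_x|$. Summing $|v_x-v_{x'}|\le|V-v_x|+|V-v_{x'}|$ against $\min(P_x,P_{x'})$ gives, for any two tables,
$$|v_x-v_{x'}|\le e^{C(1+|z_x-z_{x'}|^2)}(\sigma_x+\sigma_{x'}).\tag{3}$$

Let $s_0\ge1$ be a sufficiently large constant and $s_k=2^ks_0$. Define
$$A_0(x)=\{y:|y-z_x|<2s_0\},\qquad A_k(x)=\{y:s_k\le|y-z_x|<2s_k\}\quad(k\ge1).$$
Set $\sigma_{x,k}=E_x[|V-v_x|\mathbf 1_{A_k(x)}]$ and $G_x=\sum_k2^k\sigma_{x,k}$. By (1) and Lemma A.1, $|\dot{\mathcal R}|\le C\sqrt n\sum_x\mu(x)G_x$.

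For $k\ge1$, call $x$ *$k$-heavy* if $\sigma_{x,k}>8^{-k}\sigma_x$. The other indices $k\ge1$ contribute at most $\sigma_x/3\le G_x/3$ to $G_x$. It therefore suffices to prove
$$\sum_x\mu(x)\sigma_{x,0}+\sum_{k\ge1}2^k\sum_{x\ k\text{-heavy}}\mu(x)\sigma_{x,k}\le Cn^{d/2}.\tag{4}$$

**Step 2: the central part.** Fix a unit cube, with its common value $v=v_x$. Let $A$ be the union of $A_0(x)$ over its tables. Their laws agree on $A$ up to constant factors. Hence the numbers $w_x=E_x[(V-v)_+\mathbf 1_A]$ lie in $[w,Cw]$, where $w$ is their minimum.

By (2), $\lambda_x(v+w/2)\ge\alpha w/2\ge cw_x$. Lemma A.2 now bounds the sum of $\mu(x)w_x$ over the cube by $C$. Negative parts are handled in the same way. There are $O(n^{d/2})$ cubes, which bounds the first sum in (4).

**Step 3: tables that can share levels.** Fix $k\ge1$ and write $s=s_k$. Heavy tables exist only if $s\le\sqrt n$. Since $8^k\le s^3$ and $s_0$ is large, every $k$-heavy table satisfies
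$$e^{s^2}\sigma_x\,P_x(A_k(x))\le2De^{-s^2}s^3\sigma_{x,k}\le\sigma_{x,k}/4.\tag{5}$$
By the triangle inequality, it follows that
$$|v-v_x|\le e^{s^2}\sigma_x\quad\Longrightarrow\quad\sigma_x\le2s^3E_x[|V-v|\mathbf 1_{A_k(x)}].\tag{6}$$

For a sufficiently large constant $C_1$, call a set of $k$-heavy tables *coherent* if all its pairs satisfy
$$\sigma_{x'}\le e^{C_1s^2}\sigma_x,\qquad|v_x-v_{x'}|\le e^{s^2/4}\max\{\sigma_x,\sigma_{x'}\}.$$
We claim that $\sum\mu(x)\sigma_{x,k}\le C$ over any coherent set.

Let $x_0$ minimize $\sigma_x$ in the set, and consider the levels
$$v_{x_0}\pm e^{js^2/4}\sigma_{x_0},\qquad j=0,1,\dots,\lceil4C_1\rceil+3.$$
Take $x$ in the set. By symmetry, suppose that the positive part of $V-v_x$ supplies at least half of $\sigma_{x,k}$. Choose $j$ with $e^{js^2/4}\sigma_{x_0}\in[e^{s^2/2}\sigma_x,\,e^{3s^2/4}\sigma_x]$. By coherence, the corresponding upper level is $v_x+\tau$ with $\sigma_x/\alpha\le\tau\le e^{s^2}\sigma_x$. By (2) and (5), $\lambda_x(v_x+\tau)\ge\sigma_{x,k}/4$. Summing Lemma A.2 over the constantly many levels proves the claim.

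It remains to partition the $k$-heavy tables into $N_k$ coherent sets with
$$\sum_{k\ge1}2^kN_k\le Cn^{d/2}.\tag{7}$$

**Step 4: the case $d\ge2$.** Group the heavy tables by grid cubes of side $\kappa s$. Choose the constant $\kappa\le1$ small, and then $s_0$ large. Inequality (3) gives the second coherence condition.

For the first condition, suppose $\sigma_{x'}\ge\sigma_x$ and apply (6) to $x'$ with $v=v_x$. On $A_k(x')$, Lemma A.1 gives $P_{x'}\le e^{Cs^2}P_x$. Hence $\sigma_{x'}\le e^{C_1s^2}\sigma_x$.

Thus $N_k\le Cn^{d/2}2^{-kd}$, and (7) follows.

**Step 5: the case $d=1$.** Here a fixed grid would lose a factor $\ln n$, so we adapt the groups to $V$. Parametrize the line of centers as $z(t)$, $t\in\mathbb R$, at unit Euclidean speed. Write $z_x=z(t_x)$, and let $J$ be the smallest interval containing all $t_x$. Its length is at most $C\sqrt n$. For a constant $B$, put
$$K_t(y)=n^{-D/2}e^{-B\|y-z(t)\|_2^2},\qquad g(t)=\sum_{y,y'\in\mathcal Y}K_t(y)K_t(y')\,|V(y)-V(y')|,$$
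and let $F=\ln g$. The function $F(t)+2Bt^2$ is the logarithm of a positive combination of exponentials of linear functions. It is convex, so
$$F''\ge-4B.\tag{8}$$
By Lemma A.1, we can fix $B$ so that $K_{t_x+\tau}\le Ce^{B\tau^2}P_x$ for all real $\tau$. Consequently
$$g(t_x+\tau)\le Ce^{2B\tau^2}\sigma_x.\tag{9}$$

For $t\in J$, the point $z(t)$ lies in the simplex spanned by $\mathcal Y$, so at least $cn^{D/2}$ points of $\mathcal Y$ are within distance $1$ of it. Hence $\sum_y\min(K_t,K_{t'})\ge c$ whenever $t,t'\in J$ and $|t-t'|\le1$. Let $v(t)$ be the $K_t$-weighted mean of $V$. For such $t,t'$, and for every table $x$, we obtain
$$\sum_yK_t|V-v(t)|\le Cg(t),\qquad|v(t)-v(t')|\le C(g(t)+g(t')),\qquad|v(t_x)-v_x|\le C\sigma_x.\tag{10}$$
The constants in (9) and (10) do not depend on $s_0$.

Let $x$ be $k$-heavy. On $A_k(x)$ we have $P_x\le e^{Cs^2}K_{t_x}$. Applying (6) with $v=v(t_x)$ gives
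$$\sigma_x\le e^{Cs^2}g(t_x).\tag{11}$$
By (9) and (11), $F(t_x\pm s)\le F(t_x)+Cs^2$. By (8), $F(t_x\pm s)\ge F(t_x)\pm sF'(t_x)-2Bs^2$. Thus $|F'(t_x)|\le B's$ for a constant $B'$.

Now group the $k$-heavy tables from left to right. Start a group at the smallest remaining parameter $t$. Include each remaining $x$ for which $t_x\le t+s^2$ and $F$ oscillates by at most $s^2/8$ on $[t,t_x]$.

Each group is coherent. The first condition follows from (9) and (11). For the second, chain (10) in steps of length at most $1$ and use (9):
$$|v_x-v_{x'}|\le C(\sigma_x+\sigma_{x'})+Cs^2e^{s^2/8}g(t_x)\le e^{s^2/4}\max\{\sigma_x,\sigma_{x'}\}.$$

Let $t<t'$ be consecutive starting parameters. Either $t'-t>s^2$, or $F$ oscillates by more than $s^2/8$ on $[t,t']$. In the latter case we claim that
$$\int_t^{t'}|F'|\,\mathbf 1\{|F'|\le2B's\}\ge cs^2.$$
This is immediate if $|F'|\le2B's$ throughout. Otherwise, since $|F'|\le B's$ at both endpoints, $F'$ must descend across $[B's,2B's]$ or across $[-2B's,-B's]$. By (8), the descent takes length at least $B's/(4B)$, which proves the claim. Therefore
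$$N_k\le1+\frac{|J|}{s_k^2}+\frac C{s_k^2}\int_J|F'|\,\mathbf 1\{|F'|\le2B's_k\}.$$

Multiply by $s_k\ge2^k$ and sum over $k$ with $s_k\le\sqrt n$. The first two terms give $O(\sqrt n)$. So does the third, because at every point the geometric sum $\sum_k(|F'|/s_k)\mathbf 1\{|F'|\le2B's_k\}$ is at most $4B'$. This proves (7), and with it the theorem. ∎

For Remark 1, the normalized $\gamma$-discounted risk is the stationary risk of the chain that restarts with probability $1-\gamma$. Treat a restart as one more table. Its law does not depend on $M$, so it contributes nothing to (1). Its term in Lemma A.2 is nonnegative and can be dropped. The rest of the proof is unchanged.

## B Proofs of the Lower Bounds

### B.1 Proof of Theorem 3.2

Constants now depend on the family, and $n$ is large. Write $M=M^0$ and $\mathcal D=\mathcal D(M)$, and let $p$ bound the entries below for $\theta$ near $0$. Histograms are now probability vectors $q\in\mathbb R^m$.

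The drifting condition is open in $\psi$, so we may assume that $\psi$ is not orthogonal to $\mathcal D$. Choose a basis $w_1,\dots,w_d$ of $\mathcal D$ with $\langle\psi,w_k\rangle=1$ for all $k$. Choose a linear map $\Pi:\mathbb R^m\to\mathbb R^d$ with $\Pi w_k=e_k$.

**Step 1: steering.** A *rule* $g$ sends each agent with behavior $b$ an independent signal drawn from $g(\cdot\mid b)$. Let $\bar M=|H|^{-1}\sum_hM_h$, with stationary distribution $q^*$. By steerability, every $w\in\mathcal D$ can be written as
$$w=\sum_{b,h}\iota_w(b,h)M_h(b,\cdot),\qquad\sum_h\iota_w(b,h)=0,$$
with $\iota_w$ linear in $w$.

Let $G$ be the set of probability vectors within $\ell_1$-distance $\rho$ of $q^*$. For $q\in G$ and a target $z\in G\cap(q^*+\mathcal D)$, the vector $w=z-q\bar M$ lies in $\mathcal D$ and has $\|w\|_1\le2\rho$. If $\rho$ is a small constant, then
$$g(h\mid b)=1/|H|+\iota_w(b,h)/q_b$$
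is a valid rule. It is continuous in $z$, and under $M$ it gives the next histogram $q'$ mean $z$. We call this *aiming at $z$*.

**Step 2: the counter.** Let $\operatorname{ord}(t)$ be the exponent of $2$ in $t$, and put
$$\phi(i)=\sum_{t=1}^i(1+\operatorname{ord}(t)),\qquad\text{so that }i\le\phi(i)\le2i.$$
For integers $r\ge0$,
$$|\phi(i)-\phi(i')|\le r\quad\Longrightarrow\quad\lfloor i/2^r\rfloor=\lfloor i'/2^r\rfloor.\tag{12}$$
Indeed, otherwise a multiple of $2^r$ contributes at least $r+1$ to the difference.

Let $\rho'=\rho/(4\sum_k\|w_k\|_1)$, and let $\Gamma\ge8$ be a constant chosen below. Take the largest $\ell$ with $2^{\ell+1}\Gamma/\sqrt n\le\rho'$, and put $N=2^{d\ell}=\Theta(n^{d/2})$. Each $j\in\{0,\dots,N-1\}$ is obtained by interleaving the binary digits of a unique tuple $i_1,\dots,i_d\in\{0,\dots,2^\ell-1\}$. Its codeword is
$$\mathbf c_j=q^*+\frac\Gamma{\sqrt n}\sum_k\phi(i_k)w_k,$$
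which satisfies $\|\mathbf c_j-q^*\|_1\le\rho/4$.

To decode $q$, round each coordinate of $\sqrt n\,\Pi(q-q^*)/\Gamma$ to the nearest of $\phi(0),\dots,\phi(2^\ell-1)$. Interleave the resulting indices to get $\hat\jmath$. Define
$$Z(q)=\hat\jmath+\sqrt n\,\langle\psi,q-\mathbf c_{\hat\jmath}\rangle.$$
The counter value $\zeta(q)$ is $Z(q)$ clipped to $[0,N-1]$.

**Step 3: the mechanism.** Suppose that under $M$ we aim at $\mathbf c_j+\vartheta w_1/\sqrt n$, where $|\vartheta|\le2$. With $\hat\jmath$ decoded from $q'$,
$$Z(q')=j+\sqrt n\langle\psi,q'-\mathbf c_j\rangle+\mathsf e,\qquad\mathsf e=\hat\jmath-j-\sqrt n\langle\psi,\mathbf c_{\hat\jmath}-\mathbf c_j\rangle.\tag{13}$$

Let $\xi=\sqrt n\,|\Pi(q'-\mathbf c_j)|$. Hoeffding's inequality gives $P(\xi\ge\Gamma r/2)\le2de^{-c\Gamma^2r^2}$ for $r\ge1$. If $\xi<\Gamma(r+1)/2$ for an integer $r\ge0$, each decoded value of $\phi$ is off by at most $r$. Then (12) gives $|\mathsf e|\le2^{dr}-1+d\Gamma r$. Hence
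$$E\,\mathsf e^4\le\sum_{r\ge1}(2^{dr}+d\Gamma r)^4\,2de^{-c\Gamma^2r^2}=:\gamma^4.$$
Here $\gamma\to0$ as $\Gamma\to\infty$, uniformly in $n$.

The mean $EZ(q')=j+\vartheta+E\mathsf e$ is continuous in $\vartheta$. Once $\gamma\le1$, it takes every value in $[j,j+1]$. We can therefore define an anonymous mechanism as follows.

- If $q\in G$, take $j=\lfloor\zeta(q)\rfloor$ and use a $\vartheta$ for which $EZ(q')=\zeta(q)$ under $M$.
- If $q\notin G$, send uniform signals.

**Step 4: the drift.** Run this mechanism under $M^\theta$, with $0<\theta\le n^{-1/2}$, from some $q\in G$. Compared with $M$, the mean of the middle term in (13) rises by between $c\sqrt n\theta$ and $C\sqrt n\theta$. Its variance stays bounded.

The $\chi^2$-divergence of the next profile from its law under $M$ is at most $(1+C\theta^2)^n-1\le Cn\theta^2$. By Cauchy–Schwarz, $E\mathsf e$ changes by at most $C\gamma\sqrt n\theta$, and $E_\theta\mathsf e^2\le C\gamma^2$. These constants do not depend on $\Gamma$. Fixing $\Gamma$ large gives
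$$E_\theta[Z(q')-\zeta(q)]\ge c\sqrt n\,\theta,\qquad E_\theta[(Z(q')-\zeta(q))^2]\le C.\tag{14}$$
Under $M^{-\theta}$ the drift has the opposite sign.

**Step 5: the stationary law.** Under $M$, the mean of $q'$ is within $\ell_1$-distance $\rho/2$ of $q^*$ if $q\in G$. Otherwise it is within $(1-p)\|q-q^*\|_1$. Under $M^{\pm\theta}$, the histogram $q'$ is within $p\rho/2$ of that mean, except with probability $Ce^{-cn}$.

Barring this exception, the chain stays in $G$ once there, and outside $G$ its distance to $q^*$ falls by at least $p\rho/2$ per step. Running $\lceil4/(p\rho)\rceil$ steps from stationarity shows that the stationary probability of $q\notin G$ is at most $Ce^{-cn}$.

Put $X=N-1-\zeta(q)$, and let $X'$ be its next value. Clipping cannot increase the distance to $N-1$, so
$$X'^2\le\big(X-(Z(q')-\zeta(q))\big)^2.$$
Taking stationary expectations under $M^\theta$ and using (14) gives
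$$0\le-2c\sqrt n\,\theta\,E[X\mathbf 1_G]+C+CN^2e^{-cn}.$$
Hence $EX\le C/(\sqrt n\theta)$. Set $\theta_n=\Lambda/(\sqrt nN)$ for a large constant $\Lambda$. Then
$$E[N-1-\zeta]\le CN/\Lambda\ \text{ under }M^{\theta_n},\qquad E\zeta\le CN/\Lambda\ \text{ under }M^{-\theta_n},\tag{15}$$
where the second bound follows from the same argument with $X=\zeta$.

**Step 6: the risk.** Fix an integer $r\ge1$. Under $M^{\theta_n}$, (15) shows that $j=\lfloor\zeta\rfloor$ is among the top $N2^{-dr}$ indices with probability at least $1-C2^{dr}/\Lambda$. For such $j$, every $i_k\ge2^\ell-2^{\ell-r}$, and so
$$\phi(2^\ell-1)-\phi(i_k)\le\phi(2^{\ell-r}-1)\le2^{\ell-r+1}.$$
Thus $\|\mathbf c_j-\mathbf c_{N-1}\|_1\le2^{-r}\rho$. From $q\in G$, the next histogram has expected distance $O(n^{-1/2})$ from $\mathbf c_j$.

By choosing $r$ and then $\Lambda$ large, we can therefore make $E\|q-\mathbf c_{N-1}\|_1$ smaller than any prescribed constant. Likewise $E\|q-\mathbf c_0\|_1$ is that small under $M^{-\theta_n}$. Finally,
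$$\mathbf c_{N-1}-\mathbf c_0=\beta\sum_kw_k\qquad\text{with }\beta\ge\rho'/8,$$
so the two codewords differ in $\langle\psi,\cdot\rangle$ by at least $d\rho'/8$. Take the loss to be $-\langle\psi,q\rangle$, rescaled affinely into $[-1,0]$. The two risks differ by a constant, and $\theta_n=O(n^{-(d+1)/2})$. ∎

### B.2 Proof of Theorem 3.3

Let $N=\lfloor e^{n/200}\rfloor$. Two random words in $\{\pm1\}^n$ differ in fewer than $n/4$ places with probability at most $e^{-n/8}$. By a union bound, there are words $\mathbf c_0,\dots,\mathbf c_{N-1}$ at pairwise Hamming distance at least $n/4$.

For a profile $\mathbf b$, let $\hat\jmath$ index a nearest word. Put $Z=\hat\jmath+2\mathbf b(1)-\mathbf c_{\hat\jmath}(1)$, and let $\zeta$ be $Z$ clipped to $[0,N-1]$. The mechanism sends the signals $\mathbf c_\zeta$ and incurs loss $-\zeta/N$.

Suppose that $\mathbf c_j$ is sent and $|\theta|\le1/10$. By Hoeffding's inequality, the next profile is decoded wrongly with probability at most $Ne^{-n/50}\le N^{-3}$. So $Z-j$ has mean $2\theta+O(N^{-2})$ and bounded second moment. With $\theta_n=\Lambda/N$, the squared-distance argument of Step 5 gives (15). A large constant $\Lambda$ completes the proof. ∎

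## C Proofs of the Sample Bounds

### C.1 Proof of Theorem 3.4

**(a)** Order the logged transitions by period and then by agent, and fix $(b,h,b')$. Among the first $k$ transitions from $(b,h)$, let $S_k$ be the number that end in $b'$, minus $kM^*_h(b,b')$. For $t>0$, Hoeffding's lemma shows that $\exp(\pm4tS_k-2t^2k)$ are supermartingales. By the maximal inequality,
$$P(\exists k\ge\nu nT_1:\ |S_k|\ge tk)\le2e^{-2\nu nT_1t^2}.$$

Take a union bound over the $m^2|H|$ entries. Outside this event, coverage $\nu$ implies $\|\hat M-M^*\|\le2t$. The generalization error is at most
$$2\sup_a|\mathcal R(a,\hat M)-\mathcal R(a,M^*)|+2\mathcal E_2.$$
Now apply Theorem 3.1 with $t=c\epsilon n^{-(d+1)/2}$.

Under uniform logging, from the second period on, the agents visit a given pair $(b,h)$ independently given the past, each with probability at least $p/|H|$. The Chernoff bound gives the coverage stated after the theorem.

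**(b)** Let $c_0$ be the gap in Theorem 3.2, and let $\epsilon\le c_0/3$. Divide $[-\theta_n,\theta_n]$ into $\lfloor c_0/(3\epsilon)\rfloor$ equal intervals. The endpoints $\theta',\theta''$ of one of them satisfy
$$|\theta'-\theta''|\le12\theta_n\epsilon/c_0,\qquad|\mathcal R(a,M^{\theta'})-\mathcal R(a,M^{\theta''})|\ge3\epsilon.$$
Let the second mechanism have constant loss equal to the midpoint of these two risks. The wrong choice costs more than $\epsilon$, so a successful learner distinguishes $\theta'$ from $\theta''$.

Whatever signals are sent, each transition contributes at most $C(\theta'-\theta'')^2$ to the Kullback–Leibler divergence between the two laws of the log. By the chain rule, $\mathrm{KL}\le CnT_1\theta_n^2\epsilon^2$. The Bretagnolle–Huber inequality states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Therefore
$$T_1\ge\frac{c\,\ln(1/(4\eta))}{n\,\theta_n^2\,\epsilon^2}.$$
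Substituting $\theta_n$ from Theorem 3.2 proves the claim. The same argument applies to Theorem 3.3. ∎

### C.2 Proof of Corollary 3.5

The upper bound is Theorem 3.1, whose constant does not depend on $H$.

For the lower bounds, apply Section B.1 to the signal-driven family $W^\theta(h,b')\propto e^{-(b'-h-\theta)^2}$, with $h\in[m]$. Take $\psi(b)=b$, and let $w_k$ be the appropriate positive multiple of $W^0(k+1,\cdot)-W^0(1,\cdot)$. The likelihood ratio of these two rows is strictly increasing, so $\sum_{b\ge t}w_k(b)>0$ for $2\le t\le m$. Let $g_q$ be the rule that the construction uses at histogram $q$.

Define the advertisers as follows.

- On seeing reserve $1$ and histogram $q$, an advertiser with bid $b$ draws the next bid from $\sum_hg_q(h\mid b)W^\theta(h,\cdot)$.
- On seeing reserve $2$, the advertiser draws from a law $q^\circ$ that does not depend on $\theta$.

Under reserve $1$, the histogram chain is exactly that of Section B.1. Write $\tau_t=\sum_{b\ge t}q_b$. The expected sum of the second and third highest of the three matched bids is
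$$\sum_{t=1}^m(3\tau_t^2-\tau_t^3)+O(1/n).$$
The function $3\tau^2-\tau^3$ is strictly increasing on $[0,1]$. Each $\tau_t$ with $t\ge2$ is larger at $\mathbf c_{N-1}$ than at $\mathbf c_0$ by a constant. By Step 6, the risks at $\pm\theta_n$ differ by a constant, while the models differ by $O(n^{-m/2})$. This proves the claim on the stability constant.

Under reserve $1$, the normalized revenue lies in $[1/m,\,1-c]$, since all three bids equal $1$ with probability bounded below. Under reserve $2$, it is continuous in $q^\circ$. It equals $0$ when all bids are $1$, and $1$ when all bids are $m$. Hence some $q^\circ$, with entries bounded below in terms of $m$ alone, attains the midpoint required in Section C.1. The testing argument there gives $T_1=\Omega(n^{m-1}/\epsilon^2)$. ∎
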